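# Tensor Completion at the Noise Level outside Few Entries through Damped HOSVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of a tensor of low Tucker rank from a deterministic sampling pattern. The error bound of Chao, Huang and Needell for weighted HOSVD contains a bias term, proportional to the largest entry, that persists without noise. We give an efficient algorithm whose error is proportional to the noise alone outside a small set of entries, and whose total error is at most twice that of weighted HOSVD. It needs no incoherence, boundedness or conditioning assumption. For an unfolding of rank $r$ and spectral discrepancy $\lambda$, the exceptional set has weight $O(r^2\lambda^2L)$, where $L$ is a logarithmic factor. We prove that this is optimal, logarithm included. The method also works with tensor norms that are polynomially smaller than the norm of every unfolding.

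## I. Introduction

Videos, medical images and rating data are naturally stored as tensors, and they often have missing entries. Tensor completion fills in these entries by using low-rank structure. In many applications the observed positions are neither random nor uniform, so one wants guarantees for a given pattern $\Omega$.

Chao, Huang and Needell [1], [2] obtained such a guarantee. They compare $\Omega$ with a positive rank-one weight tensor $\mathcal W$ and apply the higher-order singular value decomposition (HOSVD) to the reweighted data. For Tucker rank $(r_1,\dots,r_n)$ and Gaussian noise of variance $\sigma^2$, their main theorem states that, with high probability,

$$\|\mathcal W^{(1/2)}\boxdot(\mathcal T-\widehat{\mathcal T})\|_F\lesssim \sigma\sum_k\mu_k\sqrt{r_k\log D_k}+\|\mathcal T\|_\infty\sum_k r_k\lambda_k. \tag{1}$$

Here $D_k=d_k+\prod_{j\ne k}d_j$, and $\lambda_k,\mu_k$ are parameters of the pattern, defined below.

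The second term cannot simply be deleted, since a low-rank tensor can hide in the unobserved entries. However, (1) allows this error to be spread over the whole tensor. We show that it can be confined to a set of entries of weight about $r_k^2\lambda_k^2$, however large $\mathcal T$ is, and we determine the optimal weight of that set up to a constant.

## II. Tensor Completion Problem

### A. Preliminaries and Notations

Tensors lie in $\mathbb R^{d_1\times\cdots\times d_n}$ with $n\ge2$. We write $\boxdot$ for the entrywise product, $\mathcal F^{(\alpha)}$ for an entrywise power, and $\mathcal F_{(k)}$ for the mode-$k$ unfolding. The tensor $\mathcal F_\Omega$ equals $\mathcal F$ on $\Omega$ and zero elsewhere. "Tucker rank at most $r$" means that every $\mathcal F_{(k)}$ has rank at most $r$. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_*$ are the spectral and nuclear norms, and $\sigma_j$ is the $j$th singular value. The tensor spectral norm is $\|\cdot\|_\sigma$.

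Constants hidden in $\lesssim$ depend only on $n$. The letter $\kappa$ denotes a factor $Cr^{C(n-2)}$, where $C=C(n)\ge1$ may change from line to line. **For $n=2$, $\kappa$ is a universal constant.**

**Definition 1 (Slices).** Let $\mathcal W=\boldsymbol w_1\otimes\cdots\otimes\boldsymbol w_n$ with positive factors. The slice $s=(k,i)$ consists of the entries whose $k$th index is $i$. Its weight is $w(s)=\boldsymbol w_k(i)$. For a set $I$ of slices, $\mathcal F^I$ is $\mathcal F$ with those slices set to zero. Weights of sets are sums; in particular $\mathcal W(\Gamma)=\sum_{\mathbf i\in\Gamma}\mathcal W_{\mathbf i}$ for a set $\Gamma$ of entries. The sum of all entries of $\mathcal W$ is $m$.

**Definition 2 (Admissible norm).** A norm $\|\cdot\|$ with dual $\|\cdot\|^*$ is admissible if:

- **(A1)** Multiplication along any mode by a diagonal matrix with entries in $[-1,1]$ does not increase it.
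- **(A2)** $\|\mathcal F\|_\sigma\le\|\mathcal F\|\le\min_k\|\mathcal F_{(k)}\|_2$.
- **(A3)** If $\|\mathcal Q\|^*\le1$, there are scores $q(s)\ge0$, summing to at most $1$ in each mode, such that $\|\mathcal Q-\mathcal Q^I\|^*\le2q(I)^{1/4}$ for every set $I$ of slices of a single mode.

The norm is *tractable* if its dual unit ball has a semidefinite description of polynomial size and the scores can be computed efficiently. Note that (A1) passes to the dual norm.

**Example 1.** The norm $\|\cdot\|_\sigma$ is admissible. Write $\mathcal Q$ as an average of products $\boldsymbol a_1\otimes\cdots\otimes\boldsymbol a_n$ of unit vectors, and let $q(k,i)$ be the average of $\boldsymbol a_k(i)^2$. For $n=2$ this norm is tractable.

**Example 2.** Let $n=3$. For a matrix $\Sigma$ indexed by $[d_1]\times[d_2]$ on both sides, put $\Sigma^\sharp_{(i,i'),(j,j')}=\Sigma_{(i,j),(i',j')}$. Let $\mathbb K$ consist of the tensors $\mathcal Q$ with $\max_k\|\mathcal Q_{(k)}\|_*\le1$ for which some $R,\Sigma$ satisfy

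$$\begin{pmatrix}R&\mathcal Q_{(3)}\\ \mathcal Q_{(3)}^T&\Sigma\end{pmatrix}\succeq0,\qquad \operatorname{tr}R\le1,\quad\operatorname{tr}\Sigma\le1,\quad\|\Sigma^\sharp\|_*\le1 .$$

Then $\|\mathcal F\|_\diamond=\max_{\mathcal Q\in\mathbb K}\langle\mathcal F,\mathcal Q\rangle$ is admissible and tractable (Appendix D).

Grouping modes keeps $\mathcal W$ of rank one, so both tractable norms can be used on tensors of any higher order.

### B. Problem Statement

We observe $\mathcal Y_\Omega=\mathcal T_\Omega+\mathcal Z_\Omega$. Put

$$\mathcal E=\mathcal W^{(-1/2)}\boxdot\boldsymbol 1_\Omega-\mathcal W^{(1/2)},\qquad \mathcal N=\mathcal W^{(-1/2)}\boxdot\mathcal Z_\Omega .$$

In (1), $\lambda_k=\|\mathcal E_{(k)}\|_2$, and $\mu_k^2$ is the largest row or column sum of $(\mathcal W^{(-1)}\boxdot\boldsymbol 1_\Omega)_{(k)}$.

We are given a rank bound $r$, an admissible norm, and positive numbers $\lambda\ge\|\mathcal E\|$ and $\zeta\ge\|\mathcal N\|$. Set

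$$L=\log\Big(2+\frac{m}{r^2\lambda^2}\Big).$$

**Question 1.** How much weight must be given up so that every tensor of Tucker rank at most $r$ can be recovered on the remaining entries with error proportional to $\zeta$?

**Question 2.** Can this be done efficiently, even when all the $\lambda_k$ are too large for (1) to be useful?

We work with

$$\mathcal M=\mathcal W^{(1/2)}\boxdot\mathcal T,\qquad P\mathcal F=\mathcal W^{(-1)}\boxdot\mathcal F_\Omega,\qquad \mathcal B=\mathcal W^{(-1/2)}\boxdot\mathcal Y_\Omega=P\mathcal M+\mathcal N .$$

An algorithm is *efficient* if, for fixed $n$, its number of steps is polynomial in $d_1\cdots d_n$, $r$, $L$ and $\log(2+\|\mathcal B\|_F/\zeta)$. A step is a real arithmetic operation, an SVD, or a semidefinite program of polynomial size, each treated as exact.

## III. Related Work

The weighted framework is due to Foucart et al. [3] for matrices, following the expander bounds of [4], and was extended to tensors in [1], [2]. Harris and Zhu [5] and Harris et al. [6] bound the mean squared error through the tensor spectral norm of the pattern, using programs not known to be efficient. All these bounds contain a term that grows with the size of the target.

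Bhojanapalli and Jain [7] obtain exact matrix recovery on expanders under a strong incoherence condition, and show that ordinary incoherence is not enough. For random patterns, efficient tensor completion from about $d^{n/2}$ entries is known under incoherence or boundedness assumptions [8], [9]. Specially designed random patterns need fewer entries for incoherent, well-conditioned tensors [10].

The closest work in spirit is that of Kelner et al. [11]. They recover an arbitrary low-rank matrix on 99% of its rows and columns, using fresh random samples in each iteration. The goal of partial recovery and the idea of localizing large errors on few rows and columns come from there. We treat fixed patterns and tensors, and we give up individual entries.

Several tools are borrowed. Lemma 2 combines the Hadamard product estimates of [3], [4], [7] with the reweighting of high-leverage rows from [12]. Step 1 of our algorithm is a filter of the kind used in robust statistics [13]. Example 2 encodes the Cauchy–Schwarz rearrangement used in [8], and its constraint on $\Sigma^\sharp$ is the realignment criterion of quantum information theory.

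## IV. Damped HOSVD Algorithm

### A. Dampings

A *damping* $x$ assigns a number in $(0,1]$ to each slice. Its action and cost are

$$(x\mathcal F)_{i_1\cdots i_n}=\mathcal F_{i_1\cdots i_n}\prod_kx(k,i_k),\qquad c(x)=\sum_sw(s)\ln\frac1{x(s)} .$$

Dampings commute with $P$, and their costs add under multiplication. They increase neither an admissible norm nor any singular value of an unfolding. The damping $x^+=\min(1,2x)$ satisfies

$$\|x^+\mathcal F\|\le2^n\|x\mathcal F\|,\qquad c(x^+)\le c(x)-w(\{x^+<1\})\ln2 . \tag{2}$$

### B. The Iteration

Discarding troublesome slices would lose more weight in every round. We damp them instead, and gradually undo the damping. Put $\phi(\rho,\theta)=n\rho(\rho^{n-2}\lambda/\theta)^{2/n}$ and

$$\gamma=\frac{2^{-n-1}}{7n},\quad K=2(5r)^{n-1},\quad \eta=\frac{r\gamma^2}{10K},\quad \tau_*=\frac\zeta\eta,$$

$$\delta_1=50\,\phi(5r,\eta/2),\qquad \delta_2=\big(1+n(2n/\eta)^4\big)\delta_1 .$$

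Thus $1/\eta\le\kappa$ and $\delta_2\le\kappa r\lambda^{2/n}$.

Given a tensor, let $U,V$ hold the left and right singular vectors of its mode-$k$ unfolding for the singular values above $\gamma$. The *leverage* $\ell_k(s)$ of $s=(k,i)$ is the squared norm of row $i$ of $U$. For a slice $s$ of another mode, $\ell_k(s)$ is the sum of the squared norms of the rows of $V$ indexed by fibers in $s$.

**Algorithm 1.** Start with $\mathcal X=0$, $x=1$ and $\tau=\max(\|\mathcal B\|_F,\tau_*)$. Let $N_0=1+\lceil\log_2(\tau/\tau_*)\rceil$. Perform $2N_0$ rounds, writing $\widetilde{\mathcal F}=x\mathcal F/\tau$ within each round.

1. **Fit.** Set $\mathcal G=\widetilde{\mathcal B}-P\widetilde{\mathcal X}$ and $J=\emptyset$, and give every slice charge zero. While no $\mathcal H$ satisfies $\|\mathcal H\|^*\le K$ and $\|\mathcal G^J-\mathcal H\|\le3\eta$:
   - Find $\mathcal Q=\mathcal Q^J$ with $\|\mathcal Q\|^*\le1$ and $\langle\mathcal G,\mathcal Q\rangle>3\eta+K\|\mathcal Q\|$.
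   - Raise the charge of each $s\notin J$ at the rate $q(s)$ from (A3), until some charge reaches $w(s)$. Add the slices for which this happens to $J$.

   On exit take such an $\mathcal H$. Let $y_1=\eta$ on $J$ and $y_1=1$ elsewhere, and put $\mathcal A=y_1\widetilde{\mathcal X}+\mathcal H$.

2. **Spread.** Set $y_2=1$. While the leverages of $y_2\mathcal A$ admit a mode $k$ and numbers $z(s)\in[0,1]$ with $\sum_sz(s)w(s)\le\delta_2$ and $\sum_sz(s)\ell_k(s)>r/2$, multiply $y_2$ by $\sqrt{1-z/2}$.

3. **Truncate.** Let $\mathcal X'$ be the HOSVD of $y_2\mathcal A$ truncated at rank $4r$. Let $y_3$ be the damping of Lemma 2 for $\mathcal X'-y_1y_2\widetilde{\mathcal X}$, with $\rho=8r$ and $\theta=\gamma/2$.

4. **Update.** With $y=y_1y_2y_3$, set $\mathcal X\leftarrow\tau(xy_1y_2)^{-1}\mathcal X'$, then $x\leftarrow(xy)^+$ and $\tau\leftarrow\max(\tau/2,\tau_*)$.

Among the states produced by the last $N_0$ rounds, return the $\mathcal X$ for which $w(\{x<1\})$ is smallest.

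The slice weights depend on how $\mathcal W$ is factored. The final estimator runs Algorithm 1 for $O(L^{n-1})$ factorizations and merges the outputs by one convex program, given in Appendix B.

## V. Main Results

**Theorem 1 (General upper bound).** *Fix $\Omega$, a positive rank-one $\mathcal W$, and an admissible norm. From the data, $r,\lambda,\zeta$, and any initial estimate $\widehat{\mathcal T}_0$, one can compute $\widehat{\mathcal T}$ with the following property. If $\mathcal T$ has Tucker rank at most $r$, $\|\mathcal E\|\le\lambda$ and $\|\mathcal N\|\le\zeta$, then there is a set $\Gamma$ of entries with*

$$\mathcal W(\Gamma)\le\kappa\,r^2\lambda^2L^{n-1},\qquad \|\mathcal W^{(1/2)}\boxdot(\mathcal T-\widehat{\mathcal T})_{\Gamma^c}\|_F^2\le\kappa\,r\zeta^2L^{n-1}.$$

*Moreover,*

$$\|\mathcal W^{(1/2)}\boxdot(\mathcal T-\widehat{\mathcal T})\|_F\le2\|\mathcal W^{(1/2)}\boxdot(\mathcal T-\widehat{\mathcal T}_0)\|_F. \tag{3}$$

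*The computation is efficient if the norm is tractable.*

The statement is deterministic, so $\mathcal T$ and $\mathcal Z$ may depend on $\Omega$. Without noise, $\zeta$ can be taken arbitrarily small while the bound on $\mathcal W(\Gamma)$ stays fixed. We next specialize to the parameters of (1).

**Theorem 2 (Upper bound for one unfolding).** *Let the noise entries be independent centered Gaussians of variance $\sigma^2>0$. Fix a mode $k$ with $\lambda_k>0$, and put $L_k=\log(2+m/(r_k\lambda_k)^2)$. There is an efficient estimator such that, with probability at least $1-1/D_k$, every $\mathcal T$ with $\operatorname{rank}\mathcal T_{(k)}\le r_k$ admits a set $\Gamma$ with*

$$\mathcal W(\Gamma)\le Cr_k^2\lambda_k^2L_k,\qquad \|\mathcal W^{(1/2)}\boxdot(\mathcal T-\widehat{\mathcal T})_{\Gamma^c}\|_F\le C\sigma\mu_k\sqrt{r_kL_k\log D_k},$$

*where $C$ is universal. On the same event, its total error is at most twice that of weighted HOSVD.*

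Thus (1) is retained. In addition, for all $\beta>0$ at once,

$$\big\|\mathcal W^{(1/2)}\boxdot\min(|\mathcal T-\widehat{\mathcal T}|,\beta)\big\|_F\lesssim\sqrt{L_k}\,\big(\sigma\mu_k\sqrt{r_k\log D_k}+\beta r_k\lambda_k\big).$$

Here $\beta$ may be far below $\|\mathcal T\|_\infty$. For example, if the unfolded pattern is a $D$-regular bipartite Ramanujan graph, the exceptional fraction of entries is $O\big((r_k^2/D)\log(2+D/r_k^2)\big)$, in every dimension.

The next theorem shows that, for an unfolding, both bounds of Theorem 1 are sharp.

**Theorem 3 (Lower bounds).** *Let $r$ be an odd power of $2$, let $N\ge1$, $d_1=d_2=r^2N$, and $\mathcal W\equiv1/2$. There is a pattern $\Omega$ for which $\lambda=\|\mathcal E\|$ equals $\lambda_1$ for every admissible norm, $L\asymp\log(N+1)$, and every estimator has the following limitations, with $c>0$ universal.*

*(a) For Gaussian noise with any $\sigma>0$ and any $\beta>0$, some $\mathcal T$ of Tucker rank at most $r$ satisfies, with probability at least $1/3$,*

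$$\mathcal W(\{|\mathcal T-\widehat{\mathcal T}|>\beta\})\ge c\,r^2\lambda^2L.$$

*(b) Let $A\ge1$ and $\zeta>0$, and let $N$ be large in terms of $A$. There are $\mathcal T$ of Tucker rank at most $r$ and noise with $\|\mathcal N\|\le\zeta$ such that every $\Gamma$ with $\mathcal W(\Gamma)\le Ar^2\lambda^2L$ has*

$$\|\mathcal W^{(1/2)}\boxdot(\mathcal T-\widehat{\mathcal T})_{\Gamma^c}\|_F^2\ge c\,r\zeta^2L/A .$$

Finally, Theorem 1 covers patterns too sparse for (1).

**Theorem 4 (Sparse patterns).** *Let $d_1=\dots=d_n=d\ge2$ and $d^{-n/2}\le\mathcal W\le1$ entrywise. Include each entry $\mathbf i$ in $\Omega$ independently with probability $\mathcal W_{\mathbf i}$, and let the noise be as in Theorem 2, independent of $\Omega$. With probability at least $0.99$, an efficient estimator satisfies the following for all $\mathcal T$ of Tucker rank at most $r$ simultaneously. For some set $\Gamma$,*

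$$\mathcal W(\Gamma)\lesssim(r\log d)^{C}d^{n/2},\qquad \|\mathcal W^{(1/2)}\boxdot(\mathcal T-\widehat{\mathcal T})_{\Gamma^c}\|_F\lesssim(r\log d)^{C}\sigma d^{n/4},$$

*where $C=C(n)$.*

If $\|\mathcal T\|_\infty\le\beta$, clipping $\widehat{\mathcal T}$ to $[-\beta,\beta]$ gives total error $(\sigma+\beta)d^{n/4}$, up to powers of $r$ and $\log d$. Under the same sampling assumption, [2, Theorem 3.4] gives $(\sigma+\beta)d^{(n-1)/2}$.

For odd $n$, Theorem 4 does not follow from the matrix case. When $\mathcal W\le1/2$ we have $\mathbb E\|\mathcal E\|_F^2\ge d^n/2$, so every grouping of the modes of $\mathcal E$ into a matrix has expected squared spectral norm at least $d^{(n+1)/2}/2$.

## VI. Discussion

The set $\Gamma$ depends on $\mathcal T$ and is not returned by the algorithm. This is unavoidable, because zero data are consistent with a spike at any unobserved entry. Theorem 3(b) concerns worst-case noise, and we do not claim that the factor $\sqrt{L_k}$ in the error is necessary for Gaussian noise. For norms of order $n\ge3$, the best powers of $r$ and $L$ remain open.

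## Appendix A. Analysis of Algorithm 1

**Lemma 1.** *If $\mathcal F$ has Tucker rank at most $\rho$, then $\|\mathcal F\|^*\le\rho^{n-1}\|\mathcal F\|$ and $\|\mathcal F\|_F^2\le\rho^{n-1}\|\mathcal F\|^2$.*

*Proof.* Take a Tucker decomposition whose factors $U_k$ have orthonormal columns $\boldsymbol u_{k,j}$. Fixing the last $n-2$ indices of the core gives

$$\mathcal F=\sum_\alpha(U_1C_\alpha U_2^T)\otimes\boldsymbol u_{3,\alpha_3}\otimes\cdots\otimes\boldsymbol u_{n,\alpha_n}. \tag{4}$$

There are at most $\rho^{n-2}$ terms, and $\|C_\alpha\|_2\le\|\mathcal F\|_\sigma\le\|\mathcal F\|$. By (A2), unit rank-one tensors have dual norm at most $1$. The SVDs of the $C_\alpha$ give the first claim. The second follows from $\|\mathcal F\|_F^2\le\|\mathcal F\|\|\mathcal F\|^*$. ∎

**Lemma 2.** *If $\mathcal F$ has Tucker rank at most $\rho$ and $\theta>0$, one can compute a damping $y$ with $c(y)\le\phi(\rho,\theta)$ and $\|y(P\mathcal F-\mathcal F)\|\le\theta\|\mathcal F\|$.*

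*Proof.* With $U_k$ as in (4) and $t=(\theta/(2\rho^{n-2}\lambda))^{2/n}$, set

$$y(k,i)=\Big(1+\frac{\|U_k(i,:)\|_2^2}{t\,\boldsymbol w_k(i)}\Big)^{-1/2}.$$

Then $c(y)\le n\rho/(2t)\le\phi(\rho,\theta)$. Also

$$y(P\mathcal F-\mathcal F)=\mathcal E\boxdot(\mathcal W^{(-1/2)}\boxdot y\mathcal F).$$

The last factor has the form (4), with each $U_k$ replaced by a matrix whose rows have norm at most $\sqrt t$.

Grothendieck's inequality says that a matrix of inner products of vectors in the unit ball lies in twice the convex hull of the rank-one sign matrices. Together with (A1), it shows that each of the at most $\rho^{n-2}$ terms contributes at most $2t^{n/2}\lambda\|\mathcal F\|$. ∎

**Lemma 3.** *Let $\mathcal F$ have Tucker rank at most $\rho$, with $\|P\mathcal F\|\le\tau$ and $\tau>0$. For $0<\theta\le1$ there is a set $I$ of slices with $w(I)\le50\phi(\rho,\theta)$ and $\|(P\mathcal F-\mathcal F)^I\|\le\theta\tau$.*

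*Proof.* Choose a damping $x$ of least cost subject to $\|x\mathcal F\|\le2^{n+1}\tau$. It exists because small constant dampings are feasible and the sublevel sets of $c$ are compact.

Apply Lemma 2 to $x\mathcal F$ with parameter $2^{-2n-1}\theta$. This gives $y$ with

$$c(y)\le32\phi(\rho,\theta),\qquad \|xy(P\mathcal F-\mathcal F)\|\le2^{-n}\theta\tau .$$

Hence $\|xy\mathcal F\|\le2\tau$, and by (2) the damping $x'=(xy)^+$ is feasible.

Let $I=\{x'<1\}$. Minimality and (2) give $c(x)\le c(x)+c(y)-w(I)\ln2$, which bounds $w(I)$. Finally, $\|(P\mathcal F-\mathcal F)^I\|\le\|x'(P\mathcal F-\mathcal F)\|\le\theta\tau$. ∎

**Lemma 4.** *Under the hypotheses of Theorem 1, the output of Algorithm 1 satisfies, for some set $I$ of slices,*

$$w(I)\le\delta:=\kappa r\lambda^{2/n},\qquad\|(\mathcal M-\mathcal X)^I\|_F\le\nu:=\kappa\sqrt r\,\zeta .$$

*The algorithm is efficient for a tractable norm.*

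*Proof.* We show that every round preserves the invariant

$$\mathcal X\text{ has Tucker rank at most }4r,\qquad\|x(\mathcal B-P\mathcal X)\|\le\tau. \tag{5}$$

It holds initially. In a given round, $\|\mathcal G\|\le1$ and $\|\widetilde{\mathcal N}\|\le\eta$. So $\Delta=\widetilde{\mathcal M}-\widetilde{\mathcal X}$ has Tucker rank at most $5r$ and $\|P\Delta\|\le2$. Lemmas 3 and 1 give $I$ with

$$w(I)\le\delta_1,\qquad\|\mathcal G^I-\Delta^I\|\le2\eta,\qquad\|\Delta^I\|^*\le K. \tag{6}$$

*Step 1.* The minimax theorem gives

$$\min_{\|\mathcal H\|^*\le K}\|\mathcal G^J-\mathcal H\|=\max_{\|\mathcal Q\|^*\le1}\big(\langle\mathcal G^J,\mathcal Q\rangle-K\|\mathcal Q\|\big).$$

By (A1) we may take $\mathcal Q=\mathcal Q^J$, so the required $\mathcal Q$ exists. By (6), $\langle\mathcal G^I,\mathcal Q\rangle\le2\eta+K\|\mathcal Q\|$. Telescoping over the modes and using (A3), we obtain

$$\eta<\langle\mathcal G,\mathcal Q-\mathcal Q^I\rangle\le\|\mathcal Q-\mathcal Q^{I\setminus J}\|^*\le2n\,q(I\setminus J)^{1/4}.$$

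Thus at least a fraction $(\eta/2n)^4/n$ of every increase in charge goes to $I$. The total charge of $I$ never exceeds $\delta_1$, and each slice in $J$ has charge equal to its weight. Therefore $I'=I\cup J$ has $w(I')\le\delta_2$. Each pass enlarges $J$, so there are at most $\sum_kd_k$ passes.

Telescoping also gives $\|y_1\mathcal G-\mathcal G^J\|\le n\eta$, whence

$$\|y_1\mathcal G-\mathcal H\|\le(n+3)\eta. \tag{7}$$

The tensor $(\mathcal A-\widetilde{\mathcal M})^{I'}=(\mathcal H-\Delta)^{I'}$ has norm at most $5\eta$ and dual norm at most $2K$. Its squared Frobenius norm is therefore at most $10\eta K=r\gamma^2$. Since $\widetilde{\mathcal M}$ has Tucker rank at most $r$, for every $k$ and every damping $y_2$,

$$\sigma_{2r+1}\big((y_2\mathcal A^{I'})_{(k)}\big)\le\gamma. \tag{8}$$

*Step 2: termination.* Define

$$\Psi(\mathcal F)=\sum_{k,j}\ln\big(1+\sigma_j(\mathcal F_{(k)})^2/\gamma^2\big).$$

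Dampings and orthogonal projections along the modes do not increase any term of $\Psi$. For a matrix $A$ and a diagonal $0\preceq Z\preceq\mathrm{Id}$, concavity of $\ln\det$ gives

$$\ln\frac{\det(\gamma^2\mathrm{Id}+A^T(\mathrm{Id}-Z/2)A)}{\det(\gamma^2\mathrm{Id}+A^TA)}\le-\tfrac12\operatorname{tr}\big(ZA(\gamma^2\mathrm{Id}+A^TA)^{-1}A^T\big)\le-\tfrac14\operatorname{tr}(ZUU^T),$$

where $U$ holds the left singular vectors for singular values above $\gamma$. The same holds for columns.

In each pass, some mode contributes more than $r/(2n)$ to $\sum_sz(s)\ell_k(s)$. Applying that mode's damping first shows that $\Psi(y_2\mathcal A)$ drops by at least $r/(8n)$. So the loop ends.

*Step 2: outcome.* Fix $k$, and let $U\Sigma V^T$ be the part of $(y_2\mathcal A)_{(k)}$ with singular values above $\gamma$. Let $\Pi_1,\Pi_2$ be the coordinate projections that delete the rows and columns lying in $I'$. Put

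$$S_1=(U^T\Pi_1U)^{1/2},\qquad S_2=(V^T\Pi_2V)^{1/2}.$$

The matrices $S_1\Sigma S_2$ and $\Pi_1U\Sigma V^T\Pi_2$ have the same nonzero singular values. By (8), $\sigma_{2r+1}(S_1\Sigma S_2)\le2\gamma$.

The exit condition, applied to the indicator of $I'$, gives $\operatorname{tr}(\mathrm{Id}-S_j^2)\le r/2$. So each $S_j$ has at most $r$ eigenvalues below $1/\sqrt2$. Raising them to $1/\sqrt2$ changes $S_1\Sigma S_2$ by a matrix of rank at most $2r$. It follows that

$$\sigma_{4r+1}\big((y_2\mathcal A)_{(k)}\big)\le4\gamma .$$

*Steps 3 and 4.* Write $y_2\mathcal A-\mathcal X'$ as a telescoping sum over the $n$ HOSVD projections. The mode-$k$ unfolding of the $k$th term has spectral norm at most $4\gamma$. By (A2), $\|y_2\mathcal A-\mathcal X'\|\le4n\gamma$.

Let $\mathcal F=\mathcal X'-y_1y_2\widetilde{\mathcal X}$, so that $\mathcal F-y_2\mathcal H=\mathcal X'-y_2\mathcal A$. By (7) and $\eta\le\gamma$, we get $\|y_1y_2\mathcal G-\mathcal F\|\le(5n+3)\gamma$. In particular $\|\mathcal F\|\le2$. The choice of $y_3$ then gives

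$$\tau^{-1}\|xy(\mathcal B-P\mathcal X_{\rm new})\|=\|y_3(y_1y_2\mathcal G-P\mathcal F)\|\le(5n+4)\gamma\le2^{-n-1}.$$

By (2), the new state satisfies (5).

*Total cost.* The function $u\mapsto\ln(1+u^2)$ is $1$-Lipschitz, and (A2) gives $\|\mathcal H_{(k)}\|_*\le K$. Mirsky's inequality $\sum_j|\sigma_j(A)-\sigma_j(A')|\le\|A-A'\|_*$ therefore yields

$$\Psi(\mathcal A)\le\Psi(\widetilde{\mathcal X})+nK/\gamma .$$

Each unfolding of the next scaled iterate has at most $4r$ nonzero singular values, each at most $2^{n+1}$ times the corresponding one for $\mathcal X'$. Hence a round with $b$ passes of Step 2 increases $\Psi(\widetilde{\mathcal X})$ by at most $\kappa r-br/(8n)$.

Since $\Psi$ starts at zero and is nonnegative, there are at most $\kappa N_0$ such passes in total. This proves efficiency.

Each pass costs at most $\delta_2/2$. Moreover $c(y_1)\le\delta_2\ln(1/\eta)$ and $c(y_3)\le\phi(8r,\gamma/2)$. So the costs $c(y)$ of all rounds sum to at most $\kappa r\lambda^{2/n}N_0$. By (2), so do the weights $w(\{x<1\})\ln 2$.

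The selected state therefore has $\tau=\tau_*$ and $w(I_0)\le\kappa r\lambda^{2/n}$, where $I_0=\{x<1\}$. By (5), $\|P(\mathcal M-\mathcal X)^{I_0}\|\le2\tau_*$. Lemma 3 with $\theta=1$ gives $I_1$ with $w(I_1)\le\delta_1$ and

$$\|(\mathcal M-\mathcal X)^{I_0\cup I_1}\|\le4\tau_* .$$

Lemma 1 converts this into the stated Frobenius bound. ∎

## Appendix B. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Take $\delta,\nu$ from Lemma 4 and put $h=\lfloor\log_2(m/\delta^n)\rfloor$. Note that $r^2\lambda^2\le\delta^n\le\kappa r^2\lambda^2$. If $h<1$, return $\widehat{\mathcal T}_0$ and let $\Gamma$ contain all entries.

Otherwise, let $\Lambda$ be the set of integer points of the simplex $\{\xi\in\mathbb R_{\ge0}^n:\sum_k\xi_k=h\}$. Then $|\Lambda|\lesssim L^{n-1}$. Write $\mathcal W=m\,p_1\otimes\cdots\otimes p_n$ with probability vectors $p_k$. For each $t\in\Lambda$, run Algorithm 1 with the factors

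$$\boldsymbol w_k=(m2^{-h})^{1/n}\,2^{t_k}p_k .$$

Lemma 4 gives outputs $\mathcal X_t$ and unknown sets $I_t$, whose mode-$k$ parts $I_{t,k}$ satisfy

$$p_k(I_{t,k})\le2^{-t_k},\qquad\|(\mathcal M-\mathcal X_t)^{I_t}\|_F\le\nu .$$

*Merging.* Find nonnegative functions $z_t$ on slices and nonnegative tensors $e_t$ with

$$\sum_ip_k(i)z_t(k,i)\le2^{-t_k},\qquad\|e_t\|_F\le\nu,$$

such that, for all $t,u\in\Lambda$ and all entries $\mathbf i$,

$$\Big(1-\sum_k\big(z_t(k,i_k)+z_u(k,i_k)\big)\Big)\,|\mathcal X_t(\mathbf i)-\mathcal X_u(\mathbf i)|\le e_t(\mathbf i)+e_u(\mathbf i).$$

This is a second-order cone program. It is feasible, as witnessed by $z_t=\boldsymbol 1_{I_t}$ and $e_t=|(\mathcal M-\mathcal X_t)^{I_t}|$.

Given any solution, let $J_t=\{z_t>1/(4n)\}$, so that $p_k(J_{t,k})\le4n2^{-t_k}$. For each $\mathbf i$, among the $t$ for which $\mathbf i$ avoids $J_t$, choose one with least $e_t(\mathbf i)$ and put $\overline{\mathcal X}(\mathbf i)=\mathcal X_t(\mathbf i)$. Put zero if there is no such $t$.

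If $\mathbf i$ avoids $I_u\cup J_u$ for some $u$, the constraint for the pair $t,u$ has coefficient at least $1/2$. Hence

$$|\overline{\mathcal X}(\mathbf i)-\mathcal M(\mathbf i)|\le4e_u(\mathbf i)+|\mathcal X_u(\mathbf i)-\mathcal M(\mathbf i)|.$$

Let $\Gamma_1$ be the set of entries with no such $u$. Summing squares gives

$$\|(\overline{\mathcal X}-\mathcal M)_{\Gamma_1^c}\|_F\le\nu_1:=5\nu\sqrt{|\Lambda|}.$$

*Weight of $\Gamma_1$.* Put $G_{t,k}=I_{t,k}\cup J_{t,k}$, enlarged to $[d_k]$ when $t_k=0$. Then $p_k(G_{t,k})\le(4n+1)2^{-t_k}$.

Fix $\mathbf i\in\Gamma_1$. Let $C_k$ be the closed set of points of the simplex within sup-distance $1$ of some $t\in\Lambda$ with $i_k\in G_{t,k}$. Every point of the simplex can be rounded to $\Lambda$ by taking floors or ceilings of its coordinates. So the $C_k$ cover the simplex, and $C_k$ contains the facet $\xi_k=0$.

By a classical form of Sperner's covering lemma, the $C_k$ have a common point. To verify this, suppose they do not, and put

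$$f_k(\xi)=h\,\frac{\operatorname{dist}(\xi,C_k)}{\sum_j\operatorname{dist}(\xi,C_j)}.$$

Brouwer's theorem gives $\xi$ with $\xi_k=f_{k+1}(\xi)$ for all $k$, indices taken cyclically. Some $f_j(\xi)$ is zero. Then $\xi_{j-1}=0$, so $f_{j-1}(\xi)=0$. Continuing in this way gives $\xi=0$, a contradiction.

Round a common point to $t\in\Lambda$. Then

$$\mathbf i\in\prod_k\ \bigcup_{u\in\Lambda,\ \|u-t\|_\infty\le2}G_{u,k}.$$

This box has $\mathcal W$-weight $\lesssim m2^{-h}\le2\delta^n$. Summing over $t$ gives $\mathcal W(\Gamma_1)\le\omega:=\kappa r^2\lambda^2L^{n-1}$.

*Keeping the initial guarantee.* Let $\mathcal M_0=\mathcal W^{(1/2)}\boxdot\widehat{\mathcal T}_0$. Sort the entries of weight at most $\omega$ by decreasing $(\overline{\mathcal X}-\mathcal M_0)_{\mathbf i}^2/\mathcal W_{\mathbf i}$. Collect them into $\Gamma_2$ until their weight reaches $\omega$ or none remain.

Then $\mathcal W(\Gamma_2)\le2\omega$. By the greedy rule, $\Gamma_2$ carries at least as much of $\|\overline{\mathcal X}-\mathcal M_0\|_F^2$ as $\Gamma_1$ does. So $\mathcal R=(\overline{\mathcal X}-\mathcal M_0)_{\Gamma_2^c}$ satisfies $\|\mathcal R\|_F\le\nu_1+\|\mathcal M-\mathcal M_0\|_F$. Set

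$$\widehat{\mathcal M}=\mathcal M_0+(1-\nu_1/\|\mathcal R\|_F)_+\mathcal R,\qquad\widehat{\mathcal T}=\mathcal W^{(-1/2)}\boxdot\widehat{\mathcal M},$$

with $\widehat{\mathcal M}=\mathcal M_0$ if $\mathcal R=0$.

Then $\|\widehat{\mathcal M}-\mathcal M_0\|_F\le\|\mathcal M-\mathcal M_0\|_F$, which gives (3). Also $\|(\widehat{\mathcal M}-\overline{\mathcal X})_{\Gamma_2^c}\|_F\le\nu_1$. Thus the error outside $\Gamma=\Gamma_1\cup\Gamma_2$ is at most $2\nu_1$, and $\mathcal W(\Gamma)\le3\omega$. ∎

*Proof of Theorem 2.* We may assume $\Omega\neq\emptyset$, since otherwise $\lambda_k^2=m$ and $\Gamma$ can be everything. The matrix Gaussian series inequality [14] gives

$$\mathbb P(\|\mathcal N_{(k)}\|_2>\zeta)\le D_k\,e^{-\zeta^2/(2\sigma^2\mu_k^2)}.$$

Take $\zeta=2\sigma\mu_k\sqrt{\ln D_k}$. Apply Theorem 1 with $n=2$ to $\mathcal T_{(k)}$, using weighted HOSVD as the initial estimate. ∎

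## Appendix C. Proof of Theorem 3

It suffices to treat $n=2$. For larger $n$, make the pattern and the tensors constant along the other modes. By (A2), every admissible norm of such a tensor equals the spectral norm of its first unfolding. All weights and squared norms are multiplied by $d_3\cdots d_n$, and the arguments below are unchanged.

*A low-rank matrix with well-spread zeros.* For $(b,c)\in\mathbb F_r^2$, let

$$\varphi(b,c)=\sum_{x\in\mathbb F_r}(-1)^{\operatorname{Tr}(bx^3+cx)}.$$

Gold's theorem [15] states that, when $r$ is an odd power of $2$, $\varphi(b,c)^2\in\{0,2r\}$ for $(b,c)\neq0$.

Let $\Phi_{gg'}=\varphi(g+g')$ for $g,g'\in\mathbb F_r^2$. This matrix is a sum of $r$ outer products of distinct characters, so it has rank $r$ and $\|\Phi\|_2=r^2$. The matrix

$$S=\boldsymbol 1\boldsymbol 1^T-\Phi^{(2)}/r+(r-2)\mathrm{Id}$$

equals $+1$ where $\Phi=0$ and $-1$ elsewhere.

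The eigenvalue of $\Phi^{(2)}$ at the character indexed by $(\alpha,\alpha')$ is $r^2$ times the number of solutions of $x^3+y^3=\alpha$, $x+y=\alpha'$. That number is $r$ at $(0,0)$. Elsewhere it is at most $2$, because substituting $y=x+\alpha'$ leaves a nontrivial equation of degree at most two. Hence $\|S\|_2\le r+2\le2r$. The row sums of $S$ equal $r-2$, so $\Phi$ has at least $r^4/4$ nonzero entries.

*The pattern.* Let $d=r^2N$. Index rows by $(g,u)$ and columns by $(g',v)$, with $u,v\in[N]$. Call an entry *inner* if $uv\le N$ and *outer* otherwise. For $j\ge1$, define the rank-$r$ matrix

$$F_j\big((g,u),(g',v)\big)=\Phi_{gg'}\Big(\frac{N+1/2}{uv}\Big)^j .$$

The Schur test with the vector $(u^{-1/2})_u$ shows that the matrices $\boldsymbol 1_{uv\le N}$ and $\frac{N+1/2}{uv}\boldsymbol 1_{uv>N}$ have spectral norms at most $2\sqrt N$ and $5\sqrt N$.

Let $\Xi$ equal $S_{gg'}$ on inner entries and independent random signs on outer entries. A $d\times d$ matrix with independent centered entries bounded by $1$ has expected spectral norm $O(\sqrt d)$. The outer entries of $F_1$ are bounded by $r$. So we can fix signs for which

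$$\|\Xi\|_2\lesssim\sqrt d,\qquad\|F_1^{\rm out}\boxdot\Xi\|_2\lesssim r\sqrt d .$$

Let $\Omega=\{\Xi=1\}$. Then $\mathcal E=\Xi/\sqrt2$, so $\lambda^2\asymp r^2N$ and $L\asymp\log(N+1)$. Every $F_j$ vanishes on the observed inner entries.

*Part (a).* The inner entries with $\Phi_{gg'}\ne0$ have weight at least

$$\frac{r^4}8\sum_{u\le N}\lfloor N/u\rfloor\gtrsim r^2\lambda^2L .$$

As $j\to\infty$, $|F_j|\to\infty$ on these entries, while $(F_j)_\Omega\to0$. Choose $j$ so that $|F_j|>\beta$ there and the laws of the data under $F_j$ and $-F_j$ are within $1/3$ in total variation.

Any output has error above $\beta$ on at least half of these entries for one of the two signs. The two corresponding probabilities therefore sum to at least $2/3$, and one of them is at least $1/3$.

*Part (b).* We have $(F_1)_\Omega=\frac12(F_1^{\rm out}+F_1^{\rm out}\boxdot\Xi)$, whose spectral norm is $O(r^2\sqrt N)$. By scaling, we may assume $\zeta=Cr^2\sqrt N$ with $C$ a sufficiently large constant. Both instances $\mathcal T=\pm F_1$, $\mathcal Z=\mp F_1$ are then allowed, and both produce zero data.

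For an integer $a\ge2$ and $N\ge a^2$, the entries with $\Phi_{gg'}\neq0$ and $uv\le aN$ have weight at least

$$\frac{r^4}8\sum_{u=a}^N\lfloor aN/u\rfloor\ge c_1a\,r^2\lambda^2L ,$$

with $0<c_1\le1$ universal. On them $|F_1|\ge\sqrt{2r}/a$. For one of the two signs, the error is at least $|F_1|$ on half of these entries.

Take $a=\lceil4A/c_1\rceil$. After $\Gamma$ is removed, weight at least $c_1ar^2\lambda^2L/4$ of that half remains. The squared error outside $\Gamma$ is thus $\gtrsim r^3\lambda^2L/a\asymp r\zeta^2L/A$. ∎

## Appendix D. Example 2 and Proof of Theorem 4

*Admissibility of $\|\cdot\|_\diamond$.* The set $\mathbb K$ is compact, convex, symmetric and semidefinite representable. It contains $\boldsymbol a\otimes\boldsymbol b\otimes\boldsymbol c$ for unit vectors: take $R=\boldsymbol c\boldsymbol c^T$ and $\Sigma=(\boldsymbol a\otimes\boldsymbol b)(\boldsymbol a\otimes\boldsymbol b)^T$. So $\mathbb K$ is the dual unit ball, and (A2) holds.

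A diagonal contraction in mode 3 conjugates $R$. One in mode 1 or 2 conjugates $\Sigma$ and multiplies $\Sigma^\sharp$ on one side by a contraction. This gives (A1).

For (A3), factor each matrix of nuclear norm at most $1$ as $UV^T$ with $\|U\|_F,\|V\|_F\le1$. The squared row norms of $U$ and $V$ place masses on its rows and columns. Its restriction to rows, or to columns, of total mass $a$ has nuclear norm at most $\sqrt a$.

Use these masses for the three unfoldings of $\mathcal Q$ and for $\Sigma^\sharp$, assigning row $(i,i')$ of $\Sigma^\sharp$ to $i$ and column $(j,j')$ to $j$. Together with the diagonals of $R$ and $\Sigma$, they induce at most five measures of mass at most $1$ on each mode. Let $q$ be their sum divided by $5$.

For $I$ in one mode, put $a=\min(1,5q(I))$ and $\mathcal Q'=\mathcal Q-\mathcal Q^I$. All unfoldings of $\mathcal Q'$ have nuclear norm at most $\sqrt a$, so we may assume $a>0$. Restrict the block matrix to $I$ in that mode. The affected diagonal block has trace at most $a$. If that block is $\Sigma$, its rearrangement has nuclear norm at most $\sqrt a$. Dividing the block by $\sqrt a$ shows that $a^{-1/4}\mathcal Q'\in\mathbb K$. Since $5^{1/4}<2$, (A3) follows. The scores come from one semidefinite program and four SVDs. ∎

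*Proof of Theorem 4.* Let $D=d^{\lfloor n/2\rfloor}$. For even $n$, group the modes into a $D\times D$ matrix and use the spectral norm. For odd $n$, group them into a $D\times D\times d$ tensor and use $\|\cdot\|_\diamond$. The new ranks are at most $r^{n/2}$. By Theorem 1, it suffices to prove that, with probability at least $0.99$,

$$\|\mathcal E\|+\|\mathcal N\|/\sigma\lesssim d^{n/4}\log^2d. \tag{9}$$

Truncate the Gaussians symmetrically at $C\sigma\sqrt{\log d}$. This changes nothing with probability at least $0.999$. Let $\mathcal F$ be $\mathcal E$ or the truncated $\mathcal N/\sigma$. Its entries are independent and centered, have variance at most $1$, and are bounded by $b\lesssim d^{n/4}\sqrt{\log d}$.

Let $F_l$ be its $D\times D$ slices; there is only one for even $n$. The matrix Bernstein inequality [14] gives

$$\mathbb P(\|F_l\|_2>s)\le2D\exp\Big(\frac{-s^2}{2D+2bs/3}\Big).$$

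A union bound and integration yield

$$\big(\mathbb E\max_l\|F_l\|_2^4\big)^{1/2}\lesssim d^{n/2}\log^3d. \tag{10}$$

With Markov's inequality, this settles even $n$.

For odd $n$ and $\mathcal Q\in\mathbb K$, the block constraint and Cauchy–Schwarz give $\langle\mathcal F,\mathcal Q\rangle^2\le\langle\mathcal F_{(3)}^T\mathcal F_{(3)},\Sigma\rangle$. Separating the diagonal and rearranging the rest, we get

$$\|\mathcal F\|_\diamond^2\le\max_{i,j}\sum_l\mathcal F_{ijl}^2+\Big\|\sum_lS_l\Big\|_2 .$$

Here $S_l$ is the Kronecker product $F_l\otimes F_l$ with the submatrix of rows $(i,i)$ and columns $(j,j)$ set to zero. The first term has expectation $\lesssim d^{n/2}\log^3d$, by the same Bernstein inequality applied to fibers.

The $S_l$ are independent and centered, and $\|S_l\|_2\le2\|F_l\|_2^2$. In $\mathbb ES_lS_l^T$, a term survives only if its two unordered pairs of entries of $F_l$ coincide. So each absolute row sum is at most $D^2+D$, and likewise for $\mathbb ES_l^TS_l$. Therefore

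$$v:=\max\Big(\Big\|\sum_l\mathbb ES_lS_l^T\Big\|_2,\Big\|\sum_l\mathbb ES_l^TS_l\Big\|_2\Big)\le2d^n .$$

Tropp's bound for sums of independent centered matrices [16], together with (10), gives

$$\mathbb E\Big\|\sum_lS_l\Big\|_2\lesssim\sqrt{v\log d}+\log d\,\big(\mathbb E\max_l\|S_l\|_2^2\big)^{1/2}\lesssim d^{n/2}\log^4d .$$

Markov's inequality proves (9). This event does not involve $\mathcal T$, so the conclusion holds for all $\mathcal T$ simultaneously. ∎
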